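# An Approximation Scheme with Constant Sensitivity for $k$-Means and $k$-Median in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on stable and almost stable clustering assumes that the optimum hardly moves when the input is perturbed. We show that, when the perturbation inserts or deletes data points, an approximation algorithm can supply this kind of stability on every input. Fix $\varepsilon>0$ and a set of candidate centres of bounded doubling dimension. We give a polynomial-time algorithm for $k$-Means and $k$-Median that uses a constant number of random bits, opens at most $k$ centres, and has expected cost at most $1+\varepsilon$ times the optimum.

For every value of the random bits, inserting or deleting a data point of any weight, or changing $k$ by one, changes only a constant number of the output centres. The constant depends only on $\varepsilon$ and the dimension, and it must be $\Omega(1/\varepsilon)$ already on the line. The proof splits the problem, in a stable way, into independent instances of clustering with penalties.

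## 1 Introduction

A clustering is expected to fit the data and to survive small changes to the data. Exact optimization of $k$-Means or $k$-Median secures only the first. Moving a single point can replace all $k$ optimal centres, even for equally spaced points on a line.

One response is to assume that the instance is well behaved. Under perturbation resilience (Bilu and Linial, 2012; Awasthi et al., 2012), the optimum survives a bounded distortion of the distances. Friggstad et al. (2019a) solve such instances exactly in doubling metrics. Balcan and Liang (2016) allow the optimum to move a little. Khodamoradi et al. (2025) study such *almost stable* instances in doubling metrics, with and without penalties. They prove conditional hardness of exact optimization, and ask for approximation schemes that control the structure of the solution as well as its cost.

Another response, discussed by Ben-David et al. (2006), is to ask for stability of the algorithm. The *sensitivity* of an algorithm measures how far its output moves when one input element changes (Varma and Yoshida, 2021; Yoshida and Zhou, 2021). For clustering, Yoshida and Ito (2022) bound the effect of deleting a random point. Consistent and dynamic clustering algorithms maintain constant-factor approximations with few changes of centres (Lattanzi and Vassilvitskii, 2017; Fichtenberger et al., 2021; Bhattacharya et al., 2025; Fan, 2026). They may repair their previous solution, so their output may depend on the order of the updates.

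Approximation schemes are known in low dimension (Friggstad et al., 2019b; Cohen-Addad et al., 2019, 2021, 2026), and for $k$-Median it suffices that the candidate centres be low-dimensional (Driemel et al., 2026). To our knowledge, none of these schemes has a sensitivity bound independent of $k$, even in the plane.

### 1.1 Our Contribution

We show that near-optimal cost and structural stability are compatible, with no stability promise on the data. The set $C$ of candidate centres is fixed and has aspect ratio $\Delta$. The data set $X$ consists of arbitrary weighted points of a metric space containing $C$.

**Theorem 1 (Stable Approximation Scheme).** *Fix $\varepsilon>0$ and $d$. There are constants $N,\beta$ and an algorithm $\mathcal A$ for $k$-Means ($k$-Median) that is deterministic given a seed $\omega\in\{1,\dots,N\}$. For every $C$ of doubling dimension at most $d$, it runs in time polynomial in $|X|$, $|C|$ and $\log\Delta$, opens at most $k$ centres, and has the following properties.*

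1. *For all $X$ and $k$, the expected cost for a uniformly random seed is at most $(1+\varepsilon)\mathrm{OPT}_k$.*
2. *For every seed $\omega$ and all $X,X',k,k'$,*
$$|\mathcal A(X,k,\omega)\,\triangle\,\mathcal A(X',k',\omega)|\le\beta\,\big(|X\triangle X'|+|k-k'|\big).$$

Thus an adversary who adds $t$ outliers changes at most $\beta t$ centres, however heavy or remote the outliers are. Rerunning $\mathcal A$ after each update gives a dynamic algorithm with constant worst-case recourse whose output is independent of the history. Its cost guarantee holds for updates chosen independently of the seed.

The first step of the proof is a deterministic constant-factor version.

**Theorem 2 (Stable Ranking).** *Let $C$ have doubling dimension at most a fixed $d$. A deterministic polynomial-time algorithm orders $C$ so that, for every $k$, the first $k$ candidates have cost $O(\mathrm{OPT}_k)$. Inserting or deleting one data point changes each prefix by $O(1)$ elements.*

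The constant $\beta$ has to depend on $\varepsilon$.

**Theorem 3 (Lower Bound).** *On the line, every randomized algorithm with expected approximation ratio $1+\varepsilon$ changes $\Omega(1/\varepsilon)$ centres in expectation under some insertion or deletion.*

Our perturbations change few points by arbitrary amounts, whereas those of Khodamoradi et al. change all distances by a bounded factor. Theorem 1 therefore complements their question and does not answer it as posed. Our inputs carry no penalties, but penalties drive the proof. Khodamoradi et al. imitate penalties by forcing some centres to be open. We go the other way: we force a sparse set of centres open and replace them by penalties, which makes distant parts of the instance independent.

## 2 Preliminaries

Let $(V,\delta)$ be a metric space and $C\subseteq V$ a finite set of doubling dimension at most $d$. Distinct candidates are at distance between $1$ and $\Delta$. We use the *packing bound* throughout: for $A\ge1$, an $r$-separated subset of $C$ of diameter at most $Ar$ has $O(A^d)$ points. Constants in $O(\cdot)$ depend only on $d$, and those in $O_\varepsilon(\cdot)$ also depend on $\varepsilon$. All ties are broken by fixed orders that do not depend on the data.

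A data set $X$ is a finite multiset of points $j\in V$ with weights $w_j>0$. With $z=1$ for $k$-Median and $z=2$ for $k$-Means, let
$$\operatorname{cost}(S)=\sum_{j\in X}w_j\,\delta(j,S)^z .$$
For $1\le k\le|C|$, $\mathrm{OPT}_k$ is the least cost of a set of at most $k$ candidates. Two inputs are *adjacent* if one arises from the other by adding one data point or by increasing $k$ by one. Primes denote objects computed from the second input.

Let $\pi(x)$ be the candidate nearest to $x\in V$. Then $\delta(\pi(x),c)\le2\delta(x,c)$ for all $c\in C$. Let $\mu$ be the measure on $C$ obtained by moving each weight $w_j$ to $\pi(j)$, and put $\operatorname{cost}_\mu(S)=\sum_c\mu(c)\delta(c,S)^z$. The triangle inequality gives
$$\operatorname{cost}_\mu(S)\le4\operatorname{cost}(S),\qquad \operatorname{cost}(S)\le2\operatorname{cost}(C)+2\operatorname{cost}_\mu(S).\tag{1}$$

For each $i\in\mathbb Z$ fix a $2^i$-net $N_i$ of $C$. Its points are more than $2^i$ apart, and every candidate is within $2^i$ of one of them. A *node* is a pair $u=(y,i)$ with $y\in N_i$. It is located at $y$ and has *scale* $r_u=2^i$. Write $B(u,a)=\{c\in C:\delta(c,u)\le ar_u\}$. Apart from $O(1+\log\Delta)$ scales, the net is all of $C$ or a single point, and the constructions below are trivial.

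Two close points can be separated by net balls at many scales, so one insertion could affect many decisions. The next lemma repairs the balls. It adapts a construction of Lang and Schlichenmaier (2005), and is proved in the appendix.

**Lemma 4.** *There are sets $U_u$ with $B(u,2)\subseteq U_u\subseteq B(u,3)$, and a colouring of the nodes with $\chi=O(1)$ colours, such that:*

- *(a) Distinct nodes of the same colour and the same scale $r$ are more than $20r$ apart.*
- *(b) If $u,v$ have the same colour, $r_v\le r_u$ and $U_u\cap U_v\ne\emptyset$, then $U_v\subseteq U_u$.*
- *(c) For $c,c'\in C$, at most $\chi$ nodes $u$ satisfy $r_u\ge\delta(c,c')$, $c\in U_u$ and $c'\notin U_u$.*

## 3 A Stable Ranking of the Candidates

We give each candidate a priority in $[0,\infty]$ and sort by decreasing priority. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sorted priorities, let $S_t$ be the set of the first $t$ candidates, and let $\operatorname{tail}(t)=\sum_{s>t}\lambda_s$. For $t>|C|$, put $\lambda_t=0$ and $S_t=C$.

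**Lemma 5.** *Priorities can be computed in polynomial time so that, for some $Z=O(1)$ and all $t\ge1$:*

- *(a) $\operatorname{tail}(t)\le8\,\mathrm{OPT}_t$.*
- *(b) $\operatorname{cost}(S_t)\le2\operatorname{cost}(C)+O(\operatorname{tail}(t))$.*
- *(c) If $Y\subseteq C$ has diameter at most $Ar$, where $A\ge1$, and $\delta(Y,S_t)\ge r>0$, then $r^z\mu(Y)=O(A^d)\,\lambda_{t+1}$.*
- *(d) If two data sets differ by one point, then $|S_t\triangle S_t'|\le Z$ and $\lambda'_{t+Z}\le\lambda_t$.*

Theorem 2 follows from (a), (b) and (d), because $\operatorname{cost}(C)\le\mathrm{OPT}_k$.

Following Mettu and Plaxton (2003), we give each ball a value and descend from a ball to a centre. In their greedy algorithm, each choice influences the later ones. We use local rules instead, with a colouring to break symmetry (compare Goranci et al., 2018).

### 3.1 The Priorities

Let $R\ge20\chi+2$ be a constant power of two, and let $\theta=16R$. The walks below use only nodes whose scale is a power of $\theta$. Put
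$$\operatorname{mass}(u)=\mu(B(u,2)),\qquad \operatorname{val}(u)=r_u^z\operatorname{mass}(u).$$

**Leaders.** At each scale $r$, process the colours in turn. For each node of the current colour, form the group of surviving nodes within $10r$ of it. These groups are disjoint by Lemma 4(a). In each group, eliminate all nodes but the heaviest, and let them point to it. The final survivors are the *leaders*. They are more than $10r$ apart.

Following the pointers from $u$ gives a leader $\operatorname{lead}(u)$ within $20\chi r$ of $u$, whose mass is at least that of $u$. Each round extends the range of dependence by $20r$. So $\mu$ on $B(u,R)$ determines whether $u$ is a leader, and $\mu$ on $B(u,2R)$ determines $\operatorname{lead}(u)$.

**Walks.** For each $u$, fix a node $u^+$ of scale $Rr_u$ within $Rr_u$ of $u$, and put $W_u=U_{u^+}$. Then $B(u,R)\subseteq W_u\subseteq B(u,4R)$. Let $n_0=O(1)$ bound the number of nodes of scale $r_u/\theta$ within $5Rr_u$ of $u$, and let $\Gamma=n_0\theta^2$. For $u$ of positive mass, define $\operatorname{next}(u)$ by the first applicable rule.

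1. If $\mu(W_u)>\Gamma\operatorname{mass}(u)$, take the heaviest node of scale $r_u/\theta$ within $5Rr_u$ of $u$.
2. If $u$ is not a leader, take $\operatorname{lead}(u)$.
3. Otherwise, take the heaviest node of scale $r_u/\theta$ within $4r_u$ of $u$.

Rule 2 does not decrease the value. By averaging, neither does rule 1, while rule 3 divides it by at most $\Gamma$.

The walk $u,\operatorname{next}(u),\dots$ takes at most two steps at each scale $r$, of total length at most $6Rr$. At small scales it stays at a single candidate $\operatorname{end}(u)$, and its value tends to zero. The whole walk lies within $7Rr_u$ of $u$. The *priority* of $c$ is
$$\sup\{\operatorname{val}(u):\operatorname{end}(u)=c\},$$
or $0$ if no walk ends at $c$. All walks from sufficiently large scales have the same end, so at most one priority is infinite.

The step from a node $v$ is determined by $\mu$ on $B(v,6R)$, so the walk from $v$ is determined by $\mu$ on $B(v,13R)$. After a step from $u$ by rule 3, this last ball lies in $B(u,5)$. This gives the following locality property.

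> **(L)** If $u$ follows rule 3 and $\mu'=\mu$ on $W_u$, then $u$ follows rule 3 for $\mu'$, with the same value and the same end.

### 3.2 Proof of Lemma 5

For $0<\lambda<\infty$, let $C_\lambda$ be the set of candidates of priority at least $\lambda$. Call $u$ *terminal* if $\operatorname{val}(u)\ge\lambda>\operatorname{val}(\operatorname{next}(u))$. Every member of $C_\lambda$ is the end of a terminal node. A terminal node follows rule 3, so it is a leader and satisfies
$$\lambda\le\operatorname{val}(u)<\Gamma\lambda,\qquad\mu(W_u)\le\Gamma\operatorname{mass}(u).\tag{2}$$

**(a)** Let $O$ be an optimal set of at most $t$ centres. Call a leader $u$ *missed* if $\delta(u,O)>3r_u$.

We claim that no $o\in O$ is within $3r_u$ of a terminal node $u$ and within $3r_v$ of another terminal node $v$. If $r_u=r_v$, this follows from the separation of leaders. Suppose $r_v<r_u$. Take $v$ itself if $r_v=r_u/\theta$, and otherwise the node of scale $r_u/\theta$ nearest to $v$. This node lies within $4r_u$ of $u$ and has mass at least $\operatorname{mass}(v)$. Hence $\operatorname{val}(\operatorname{next}(u))\ge\lambda$, a contradiction.

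So $|C_\lambda|-t$ is at most the number of missed leaders of value at least $\lambda$. Integrating,
$$\operatorname{tail}(t)=\int_0^\infty(|C_\lambda|-t)_+\,d\lambda\le\sum_{u\text{ missed}}\operatorname{val}(u).$$
A candidate $c$ lies in $B(u,2)$ for at most one leader of each scale. If that leader is missed, then $r_u<\delta(c,O)$. The last sum is therefore at most $2\operatorname{cost}_\mu(O)$, and (1) gives (a).

**(b) and (c)** Suppose $\mu(c)>0$ and $\delta(c,S_t)\ge r>0$. Let $u(c,r)$ be the node nearest to $c$ whose scale is the power of $\theta$ in $(r/(20R\theta),\,r/(20R)]$. Its end is within $0.4r$ of $c$, so it is not in $S_t$. In particular, $u(c,r)$ has value at most $\lambda_{t+1}$. The points of $Y$ give only $O(A^d)$ such nodes, which proves (c).

For (b), take $r=\delta(c,S_t)$ for each $c\notin S_t$ with $\mu(c)>0$. Then $\operatorname{cost}_\mu(S_t)$ is $O(1)$ times the total value of the distinct nodes obtained. If such a node $u$ ends at $e$, then $r_u=\Theta(\delta(e,S_t))$ and $\delta(u,e)\le7Rr_u$. Thus each $e\notin S_t$ is the end of $O(1)$ of these nodes, each of value at most the priority of $e$. Now apply (1).

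**(d)** The measures $\mu$ and $\mu'$ differ at a single candidate $p$. By (L), each member of $C_\lambda\setminus C'_\lambda$ is the end of a terminal node $u$ with $p\in W_u$.

Consider two such nodes $u,v$ with $r_v\le r_u$, for which $u^+$ and $v^+$ have the same colour. Lemma 4(b) gives $W_v\subseteq W_u$. By (2),
$$\lambda/r_v^z\le\operatorname{mass}(v)\le\mu(W_u)\le\Gamma^2\lambda/r_u^z .$$
So each colour accounts for $O(1)$ scales, and by packing each scale accounts for $O(1)$ nodes. By symmetry, $|C_\lambda\triangle C'_\lambda|\le Z_0=O(1)$ for all $\lambda$. This implies $\lambda'_{t+Z_0}\le\lambda_t$.

By taking limits, the same bound holds for the sets defined by "priority $>\lambda$" or "priority $\ge\lambda$", for any $\lambda\in[0,\infty]$. The prefix $S_t$ consists of the candidates of priority above $\lambda_t$, together with those of priority at least $\lambda_t$ in some initial segment of the tie-breaking order. For the new priorities, this description defines a prefix that differs from $S_t$ in at most $2Z_0$ elements. Correcting its length changes at most $2Z_0$ more. Take $Z=4Z_0$. ∎

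## 4 Reduction to Clustering with Penalties

The constants are chosen in the following order, and all depend only on $\varepsilon$ and $d$.

- $\eta\in(0,1/2]$ is a sufficiently small multiple of $\varepsilon$, and $\Lambda=1+\eta^{-2}$.
- $K$ is a large integer, fixed in Lemma 10, and $M=\lceil2(K+1)/\eta\rceil$.
- $H$ and then $\rho$ are large integers, fixed in Lemmas 8 and 10.

The seed is a uniformly random triple $\omega=(\xi,\sigma,\nu)\in\{1,\dots,M\}\times\{0,\dots,H-1\}^2$. If $k\le2M$, we find an optimum by enumeration. From now on assume $k>2M$.

### 4.1 Two Prefixes

We need a short prefix that leaves room for additional centres, and a long prefix that describes the data finely. Let $m$ be the largest integer in $\{1,\dots,k-1\}$ with
$$K\lambda_{k+Km}>\lambda_{k-m+1},\tag{3}$$
or $m=0$ if there is none. Put
$$L=S_{k-m},\qquad Q=S_{k+K(m+1)},\qquad\lambda^*=\lambda_{k+K(m+1)} .$$
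The members of $Q$ are called *atoms*.

**Lemma 6.**

- *(a) $\operatorname{cost}(L)=O(\mathrm{OPT}_k)$, with a constant independent of $K$.*
- *(b) Every nonempty $O\subseteq C$ with $|O|\le k$ satisfies $(k-|O|)\lambda^*\le16\operatorname{cost}(O)/K$.*
- *(c) For adjacent inputs, $|L\triangle L'|+|Q\triangle Q'|=O_\varepsilon(1)$.*

**Proof.** (a) If $m\ge1$, then (3) gives $m\lambda_{k-m+1}\le Km\lambda_{k+Km}\le\operatorname{tail}(k)$. So in all cases $\operatorname{tail}(k-m)\le2\operatorname{tail}(k)$. Apply Lemma 5(a,b).

(b) Let $t=k-|O|$. We have $Km\lambda^*\le\operatorname{tail}(k)\le8\operatorname{cost}(O)$, which suffices if $t\le m$. If $t>m$, then $m+1\le k-1$, and the maximality of $m$ gives $K\lambda^*\le\lambda_{k-m}$. Hence
$$K(t-m)\lambda^*\le\operatorname{tail}(k-t)\le8\operatorname{cost}(O).$$
Add the two bounds.

(c) If the data change and $m>Z$, then Lemma 5(d), used in both directions, shows that (3) holds for $m-Z$ in the second input. If $k$ changes by one and $m>1$, then (3) holds for $m-1$ in the second input. By symmetry, $|m-m'|=O(1)$. Now use the prefix bound of Lemma 5(d). ∎

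### 4.2 Guards

Give each node of scale $r$ the nearest node of scale $2r$ as its parent. Starting at a small scale, each candidate determines a chain of nodes. The *cell* of $u$ consists of the candidates whose chain contains $u$. Cells form a laminar family, and the cell of $u$ lies in $B(u,2)$.

For $Y\subseteq C$, consider the inclusion-minimal cells containing at least $M$ points of $Y$. These cells are disjoint. From each, select its $\xi$-th point of $Y$ in the fixed order. The set $G$ of *guards* consists of the points selected for $Y=L$ and for $Y=Q\setminus L$. It is nonempty because $|Q|\ge k>2M$. Put $\tau(x)=\delta(x,G)$.

**Lemma 7.**

- *(a) Each point of $L$ is a guard with probability at most $\eta$, and $|G\setminus L|\le\eta m$. In particular, $|L\cup G|\le k$.*
- *(b) For $c\in C\setminus G$, only $O(M)$ atoms lie within $\tau(c)/2$ of $c$.*
- *(c) For adjacent inputs and the same seed, $|G\triangle G'|=O_\varepsilon(1)$.*

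**Proof.** (a) The probability is at most $1/M$. Also,
$$|G\setminus L|\le\lfloor(K+1)(m+1)/M\rfloor\le\lfloor\eta(m+1)/2\rfloor\le\eta m .$$

(b) Use the scale in $(\tau(c)/20,\tau(c)/10]$. The ball in question meets $O(1)$ cells of this scale. Each lies within $0.9\tau(c)$ of $c$ and so contains no guard. It therefore contains fewer than $2M$ atoms.

(c) Adding a point to $Y$ affects only the cells containing it. These form a chain, which includes at most one minimal cell before the change and one after. So at most two selected points change. Apply Lemma 6(c). ∎

A new guard may change $\tau$ slightly at every scale, so we round this function. Call a node $u$ *occupied* if $U_u\cap G\ne\emptyset$. Put $D(x)=0$ for $x\in G$, and for other $x\in V$ put
$$D(x)=\min\{\delta(x,u)+3r_u:\ u\text{ occupied},\ 4r_u/\eta\le\delta(x,u)\le16r_u/\eta\}.$$
Then
$$\tau(x)\le D(x)\le(1+\eta)\tau(x).\tag{4}$$
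The lower bound holds because $U_u\subseteq B(u,3)$. For the upper bound, choose the scale $r$ with $6r/\eta\le\tau(x)<12r/\eta$, and use a node of that scale within $r$ of the guard nearest to $x$.

### 4.3 Tiles

We partition $V\setminus G$ first by the distance to the guards and then by location. Random bands of scales were used in this way by Friggstad et al. (2019b), and random radii by Calinescu et al. (2005).

The *band* of $x$ is $h=\lfloor(\log_2D(x)+\sigma)/H\rfloor$. Put $\ell_h=2^{H(h+2)}$. The *$h$-block* of a candidate is the first point of $N_{H(h+2)}$ within distance $(1+\nu/H)\ell_h$ of it. The *tile* of $x$ is the pair $(h,y)$, where $h$ is its band and $y$ is the $h$-block of $\pi(x)$.

A candidate $c\notin G$ in band $h$ is *interior* if both of the following hold:

- $\log_2D(c)+\sigma$ is at distance more than $\log_2(2\Lambda)$ from every multiple of $H$;
- all candidates within $2\Lambda D(c)$ of $c$ have the same $h$-block.

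The tile of a point $x$, and whether it is interior, depend on the data only through $D(x)$.

For $x,x'\notin G$, let
$$\kappa(x,x')=1+\frac{\delta(x,x')}{\min(\tau(x),\tau(x'))}.$$
Since $\tau$ is $1$-Lipschitz, $\tau(x)$ and $\tau(x')$ differ by a factor of at most $\kappa(x,x')$. For $p\in C$ and $r>0$, say that $x$ is *$A$-near* $(p,r)$ if $r/A\le\tau(x)\le Ar$ and $\delta(x,p)\le Ar$.

**Lemma 8.** *For a sufficiently large constant $H$:*

- *(a) Given $G$, each $c\in C\setminus G$ is interior with probability at least $1-\eta$.*
- *(b) If $c$ is interior and $\kappa(x,c)\le\Lambda$, then $x$ lies in the tile of $c$.*
- *(c) All points of the tile $(h,y)$ are $O_\varepsilon(1)$-near $(y,\ell_h)$. In particular, the tile of $x$ has diameter at most $A_0\tau(x)$, where $A_0=O_\varepsilon(1)$.*
- *(d) For $A=O_\varepsilon(1)$, the points $A$-near any given pair lie in $O_\varepsilon(1)$ tiles and include $O_\varepsilon(1)$ atoms.*

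**Proof.** (a) The first condition fails with probability $O(\log(2\Lambda)/H)$. Now fix $\sigma$. Since $D(c)\le2^{-H}\ell_h$, the candidates in the second condition form a set of diameter less than $\ell_h/H$, for large $H$. Only $O(1)$ net points can have a ball that splits this set, and each does so for at most one value of $\nu$. So the second condition fails with probability $O(1/H)$.

(b) By (4), $D(x)$ and $D(c)$ differ by a factor of at most $2\Lambda$. Also $\delta(\pi(x),c)\le2\Lambda D(c)$.

(c) Such a point $x$ satisfies $2^{-3H}\ell_h\le D(x)\le\ell_h$ and $\delta(x,y)\le\tau(x)+2\ell_h$.

(d) The number of tiles is bounded by (c) and packing. For the atoms, take a maximal $r/(2A)$-separated subset of them and apply Lemma 7(b) to each of its $O_\varepsilon(1)$ members. ∎

### 4.4 The Algorithm

The non-interior points of $L\setminus G$ are *pinned*. Let $P$ be the set of pinned points, and let $F=G\cup P$. Lemma 7(a) gives $|F|\le k$. For a data point $j\notin G$, define
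$$p_j=\min\Big(\{D(j)\}\cup\{\delta(j,s):s\in P,\ \delta(j,s)\le D(j)/4\}\Big).$$
Then $\delta(j,F)\le p_j$. Each tile $T$ becomes an instance with penalties $p_j^z$, whose objective is
$$\operatorname{cost}_T(S)=\sum_{j\in X\cap T}w_j\min\big(\delta(j,S),p_j\big)^z .$$
A tile is *active* if it contains an atom.

> **Algorithm 1: Stable Clustering**
>
> 1. Compute $L$, $Q$, $G$, the tiles, $P$ and the penalties.
> 2. For each active tile $T$ and each $0\le t\le\rho$, find by enumeration the first minimizer $S_T(t)$ of $\operatorname{cost}_T$ among all sets of at most $t$ candidates.
> 3. Choose integers $t_T\in\{0,\dots,\rho\}$ for the active tiles, with $\sum_Tt_T\le k-|F|$, minimizing $\sum_T\operatorname{cost}_T(S_T(t_T))$. Break ties lexicographically in a fixed order of all pairs $(h,y)$.
> 4. Return $F\cup\bigcup_TS_T(t_T)$.

Step 3 is a knapsack dynamic program, so the running time is polynomial, with an exponent depending on $\varepsilon$ and $d$. At most $k$ centres are returned.

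Call an *allocation* any choice of at most $\rho$ candidates for each active tile and none for the other tiles, with at most $k-|F|$ in total. Its *value* is the sum of the objectives of all tiles. The cost of the output is at most the value of every allocation.

## 5 The Approximation Guarantee

We turn an optimal solution into an allocation in three steps: add the guards, thin the solution, and add the pinned centres. The first and third steps use the next lemma. It rests on the pairing familiar from local search (Gupta and Tangwongsan, 2008), and Cohen-Addad et al. (2021) make room for additional centres similarly. The proof is in the appendix.

**Lemma 9.** *Let $S$ and $O$ be nonempty sets of at most $k$ candidates. Let $J\subseteq S$ be a random set containing each point with probability at most $\eta$, and let $E\subseteq C$ be a random set with $|E|\le\eta(k-|S|)$. There is a random set $\widehat O$ of size at most $k$ such that:*

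- *$J\cup E\cup(S\cap O)\subseteq\widehat O\subseteq O\cup J\cup E$;*
- *each $o\in O$ belongs to $\widehat O$ with probability at least $1-\eta$;*
- *always, $\delta(x,\widehat O)\le3\delta(x,O)+2\delta(x,S)$ for all $x\in V$.*

Apply it to $S=L$, an optimal $O$, $J=G\cap L$ and $E=G\setminus L$. Lemma 7(a) supplies the hypotheses. We obtain $O_1\supseteq G$ with $|O_1|\le k$. Since $(3b+2a)^z\le13(a^z+b^z)$, Lemma 6(a) gives
$$\mathbf E\operatorname{cost}(O_1)\le\mathrm{OPT}_k+13\eta\big(\mathrm{OPT}_k+\operatorname{cost}(L)\big)=(1+O(\eta))\,\mathrm{OPT}_k.\tag{5}$$

**Lemma 10.** *For sufficiently large constants $K$ and $\rho$, there is a set $O_2$, determined by $O_1$, $G$ and $Q$, with $G\subseteq O_2\subseteq O_1$ and the following properties.*

- *(a) Each $o\in O_2\setminus G$ has an atom $q\notin G$ with $\kappa(o,q)\le\Lambda$.*
- *(b) Each tile contains at most $\rho$ points of $O_2$.*
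- *(c) $\operatorname{cost}(O_2)\le(1+O(\eta))\operatorname{cost}(O_1)$.*

**Proof.** For an atom $q$, let $e_q=\delta(q,O_1)\le\tau(q)$. Among the points of $O_1$ within $e_q/\eta$ of $q$, let $q$ *keep* a maximal subset whose points are more than $\eta e_q$ from one another and from $G$. Let $O_2$ consist of $G$ and all kept points. Every point of $O_1$ within $e_q/\eta$ of $q$ is then within $\eta e_q$ of $O_2$. In particular, $\delta(q,O_2)\le2e_q$.

(a) Suppose $q$ keeps $o$. If $e_q=0$, then $o=q$. Otherwise $\delta(o,q)\le e_q/\eta$, while $\tau(o)$ and $\tau(q)$ both exceed $\eta e_q$.

(b) By (a) and Lemma 8(c,d), the points of $O_2$ in one tile are kept by $O_\varepsilon(1)$ atoms. Each atom keeps $O(\eta^{-2d})$ points. This fixes $\rho$.

(c) Fix a data point $j$. Let $o$ be its nearest centre in $O_1$, at distance $b$. Let $q$ be the atom nearest to $\pi(j)$, at distance $y$ from it. Then $e_q\le\delta(q,o)\le y+2b$.

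If $\delta(q,o)\le e_q/\eta$, then $\delta(j,O_2)\le b+\eta e_q$. Otherwise $e_q<\eta(y+2b)$, and going through $\pi(j)$ and $q$ gives $\delta(j,O_2)\le b+y+2e_q$. In both cases,
$$\delta(j,O_2)\le(1+4\eta)b+2y.\tag{6}$$

Call $j$ *hurt* if $\delta(j,O_2)>(1+6\eta)b$, and let $r=\delta(o,O_2)$. For a hurt point, the triangle inequality gives $r>6\eta b$, and (6) gives $y>\eta b$. Moreover,
$$r\le b+\delta(j,O_2)\le4b+2y\le5y/\eta .$$
So $\pi(j)$ is within $r/\eta$ of $o$ and at distance at least $\eta r/5$ from $Q$. Also $\delta(j,O_2)\le b+r\le r/\eta$.

By Lemma 5(c), the hurt points served by $o$ have total cost at most $c_\eta\lambda^*$ in $O_2$, where $c_\eta$ depends only on $\eta$ and $d$. Only centres in $O_1\setminus O_2$ serve hurt points, and there are at most $k-|O_2|$ of them. Lemma 6(b) now gives
$$\operatorname{cost}(O_2)\le(1+6\eta)^z\operatorname{cost}(O_1)+\frac{16c_\eta}{K}\operatorname{cost}(O_2).$$
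Choose $K\ge16c_\eta/\eta$ and rearrange. ∎

**Proof of Theorem 1, part 1.** Condition on $\xi$ and $O_1$. This fixes $G$ and $O_2$, while $\sigma$ and $\nu$ remain uniform. By Lemmas 7(a) and 8(a), we may apply Lemma 9 to $S=L\cup G$, $O=O_2$, $J=P$ and $E=\emptyset$. We obtain $O_3$ with $F\subseteq O_3\subseteq O_2\cup P$ and $|O_3|\le k$.

Give each active tile the points of $O_3\setminus F$ that lie in it. By Lemma 10(b), this is an allocation. Fix a data point $j\notin G$, and write its contribution to the value as $w_jv_j^z$. Let $a=\delta(j,L\cup G)$. Let $o$ be the nearest centre of $O_2$, at distance $b\le\tau(j)$.

*With probability at least $1-2\eta$, we have $v_j\le(1+\eta)^2b$.* If $\tau(o)\le\eta b$, then $v_j\le D(j)\le(1+\eta)^2b$ by (4). Otherwise $\kappa(j,o)\le1+1/\eta\le\Lambda$. With probability at least $1-2\eta$, the centre $o$ is interior and belongs to $O_3$. It is then not pinned. By Lemmas 8(b) and 10(a), its tile contains both $j$ and an atom. Hence $v_j\le b$.

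*Always, $v_j\le8r$, where $r=3b+2a$.* If $r\ge\tau(j)/4$, then $v_j\le D(j)\le8r$. Otherwise, let $s$ and $o'$ be the points of $L\cup G$ and of $O_3$ nearest to $j$. Both are within $r<\tau(j)/4$ of $j$, so neither is a guard. If either is pinned, then $p_j\le r$. If neither is pinned, then $s$ is an interior atom, and $\kappa(j,s)$ and $\kappa(o',s)$ are at most $2$. So $j$ and $o'$ lie in the active tile of $s$, and $v_j\le r$.

Summing over $j$, the expected value of the allocation is at most
$$(1+\eta)^4\operatorname{cost}(O_2)+O(\eta)\big(\operatorname{cost}(O_2)+\operatorname{cost}(L)\big).$$
Remove the conditioning and use (5) with Lemmas 10(c) and 6(a). The expected cost of the output is at most $(1+O(\eta))\mathrm{OPT}_k$. The hidden constant depends only on $d$, so we can choose $\eta$ to make this at most $(1+\varepsilon)\mathrm{OPT}_k$. ∎

## 6 Bounds on the Sensitivity

### 6.1 Constant Sensitivity for Every Seed

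Fix a seed and two adjacent inputs. We first show that few of the instances with penalties change, and then that the shared budget does not spread these changes.

**Lemma 11.** *We have $|F\triangle F'|=O_\varepsilon(1)$. All but $O_\varepsilon(1)$ tiles are either inactive in both inputs, or active in both with the same data points and penalties.*

**Proof.** Let $Y=\{x\in V:D(x)\ne D'(x)\}$. We claim that, in each input, $Y$ meets $O_\varepsilon(1)$ active tiles and contains $O_\varepsilon(1)$ atoms. Throughout this proof, "near" means $O_\varepsilon(1)$-near.

By symmetry, consider the points $x$ with $D(x)<D'(x)$. If $x\in G$, then $x\in G\setminus G'$, and there are only $O_\varepsilon(1)$ such points. Otherwise, the node $u$ attaining $D(x)$ is occupied by a guard $g\in G\setminus G'$ and by no guard of $G'$. By Lemma 7(c), there are $O_\varepsilon(1)$ choices of $g$. Fix one, and let $s=\tau'(g)>0$.

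The definition of $D$ and (4) give
$$r_u\le\delta(x,g)\le19r_u/\eta,\qquad\tau(x)\le\delta(x,g)\le D(x)\le2\min(\tau(x),\tau'(x)).$$
Together with the triangle inequality, this yields
$$\max\big(\delta(x,g)/2,\ s/3\big)\le\tau'(x)\le\delta(x,g)+s .$$
Let $\zeta=1/(2A_0+2)$, with $A_0$ from Lemma 8(c). There are three cases.

**Case 1: $r_u\ge s$.** The set $U_u$ contains $g$ but not the point of $G'$ nearest to $g$. By Lemma 4(c), there are at most $\chi$ such nodes. In both inputs, $x$ is near $(g,r_u)$. Apply Lemma 8(d).

**Case 2: $r_u<s$ and $\delta(x,g)\ge\zeta s$.** In both inputs, $x$ is near $(g,s)$. Apply Lemma 8(d).

**Case 3: $\delta(x,g)<\zeta s$.** In the second input, $x$ is again near $(g,s)$. In the first input, the whole tile of $x$ lies within $s/2$ of $g$. By Lemma 7(b) for the second input, this ball contains $O(M)$ points of $Q'$. By Lemma 6(c), it contains $O_\varepsilon(1)$ points of $Q$, and therefore $O_\varepsilon(1)$ active tiles of the first input.

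This proves the claim. Whether a candidate is pinned depends only on its membership in $L$ and its value of $D$. Hence $|P\triangle P'|=O_\varepsilon(1)$, and so $|F\triangle F'|=O_\varepsilon(1)$.

Suppose a common data point $j\notin Y$ has $p_j\ne p'_j$. Then $\delta(j,c)\le D(j)/4\le\tau(j)/2$ for some $c\in P\triangle P'$. Thus $j$ is near $(c,\tau(c))$, and such points lie in $O_\varepsilon(1)$ tiles.

Call a tile exceptional if, in one of the inputs, it is active and contains a point of $Y$, a point of $Q\triangle Q'$, the added data point, or a data point whose penalty changes. We have shown that there are $O_\varepsilon(1)$ exceptional tiles. Any other tile that is active in one input contains the same atom in the other, so it is active in both. Its data points and penalties are also the same. ∎

The next lemma is a standard proximity argument for knapsack problems (compare Eisenbrand and Weismantel, 2020). It requires no convexity, and is proved in the appendix.

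**Lemma 12.** *Consider two instances of Step 3 whose budgets differ by at most $n$. Suppose that all but at most $n$ of their tiles are common to both and have identical cost tables. Then their solutions differ on $O(\rho^3+\rho n)$ tiles.*

**Proof of Theorem 1, part 2.** By the triangle inequality for symmetric differences, it suffices to consider adjacent inputs. If one has $k\le2M$, then both outputs have at most $2M+1$ centres. Otherwise, Lemma 11 lets us apply Lemma 12 with $n=O_\varepsilon(1)$. A tile with the same data points, penalties and value of $t_T$ returns the same set in both runs. So the outputs differ only in $F\triangle F'$ and in the sets returned by $O_\varepsilon(1)$ tiles, each of size at most $\rho$. ∎

### 6.2 Dependence on the Accuracy

**Proof of Theorem 3.** For $\varepsilon\le1/8$, let $k=\lfloor1/(8\varepsilon)\rfloor$ and $C=\{1,\dots,3k+1\}$. Consider the unit-weight data sets $X=\{1,\dots,3k\}$ and $X'=\{2,\dots,3k+1\}$.

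For both objectives, costs are integers. They are at least $2k$, since at least $2k$ data points are not centres. Equality forces the solution $\{2,5,\dots,3k-1\}$ for $X$, and the disjoint solution $\{3,6,\dots,3k\}$ for $X'$.

The expected cost is at most $2k+1/4$, so the algorithm returns each optimum with probability at least $3/4$. Under any coupling of the two runs, both are optimal with probability at least $1/2$. The expected symmetric difference is therefore at least $k$. Since $X$ and $X'$ are two changes apart, one of these changes accounts for at least $k/2$. ∎

## 7 Conclusion

Over a fixed doubling set of candidates, $k$-Means and $k$-Median admit an approximation scheme whose output changes by a constant number of centres per inserted or deleted point. No stability promise is needed, and no extra centres are opened. Our constants are large, and the cost guarantee is an average over constantly many seeds.

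**Open Problem:** Does Theorem 1 hold with a single seed, or for inputs with arbitrary penalties? Is there an approximation scheme whose output changes by $O_\varepsilon(tk)$ centres in expectation when all distances are perturbed by a factor of at most $1+t$?

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4

Colour each net greedily so that (a) holds, and record $i\bmod5$ in the colour of $(y,i)$. By packing, this uses $O(1)$ colours.

Fix a colour and one of its scales $r$. Consider the balls $B(v,4)$ of nodes of this colour with $r_v\le r$. Call the union of a connected component of their intersection graph an *$r$-clump*.

We show by induction that $r$-clumps have diameter at most $10r$. For small $r$ they are singletons. In general, two balls of scale $r$ are more than $12r$ apart, so no $(r/32)$-clump meets both. An $r$-clump therefore has at most one ball of scale $r$, and its diameter is at most $8r+20r/32\le10r$.

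Let $U_u$ be the union of $B(u,2)$ and all $(r_u/32)$-clumps of the colour of $u$ that meet it. Then $U_u\subseteq B(u,3)$.

Let $v\ne u$ have the same colour as $u$, with $r_v\le r_u$. Then $B(v,4)$ is contained in $U_u$ or disjoint from it. This holds by construction if $r_v<r_u$, and by (a) if $r_v=r_u$. Part (b) follows.

For (c), suppose two nodes $u,v$ of the same colour qualify, with $r_v\le r_u$. Then $B(v,4)$ contains both $c\in U_u$ and $c'\notin U_u$, a contradiction. ∎

### A.2 Proof of Lemma 9

Place the points of $O$ in $k$ slots, leaving the remaining slots empty. Map each $o\in O$ to its nearest point of $S$. If $s\in S$ has a preimage, assign to $s$ the slot of its closest preimage. Extend this to an injection from $S$ to the slots.

For each $s\in J$, overwrite its slot with $s$. Write the points of $E$ into distinct, uniformly random slots among the $k-|S|$ unassigned ones. Let $\widehat O$ be the resulting set. Each slot is overwritten with probability at most $\eta$. A point of $S\cap O$ is assigned its own slot, so it remains.

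Finally, let $o\in O$ be nearest to $x$, and let $s$ be its image. Then $\delta(o,s)\le\delta(x,O)+\delta(x,S)$. The slot of $s$ holds either $s$ or its closest preimage, and both are within $2\delta(o,s)$ of $o$. This gives the distance bound. ∎

### A.3 Proof of Lemma 12

Let $t$ and $t'$ be the two solutions, extended by zero to inactive tiles. Put $e_T=t'_T-t_T$ on the unchanged tiles.

Take a nonempty set of unchanged tiles with $e_T\ne0$, and exchange their coordinates between $t$ and $t'$. This changes the two costs by opposite amounts, and also changes the two vectors by opposite amounts. With lexicographic tie-breaking, one of the solutions strictly improves. Hence the two new vectors cannot both be feasible. In particular, no such set has $\sum e_T=0$.

Suppose there were at least $\rho^2$ positive and at least $\rho^2$ negative values $e_T$. Then some value $a>0$ and some value $-b<0$ would each occur at least $\rho$ times. Taking $b$ copies of the first and $a$ copies of the second gives a zero sum. So, by symmetry, we may assume that fewer than $\rho^2$ values are negative.

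If more than $\rho^3+\rho n+n+\rho$ values were positive, then $\sum_Tt'_T-\sum_Tt_T>n+\rho$, where the sums run over all tiles. The solution $t$ would then leave more than $\rho$ of its budget unused. Exchanging a single coordinate with $e_T>0$ would keep both vectors feasible, a contradiction. Adding the $n$ changed tiles gives the bound. ∎
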